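# Subspace Approximation by Random Linear Combinations

Claude

*Autonomous unpublished manuscript*

**Abstract** Shyamalkumar and Varadarajan showed that, for $n$ points in $\mathbb{R}^d$ and any $\tau\ge1$, a $k$-dimensional subspace whose $L_\tau$ fit is within a factor $1+\varepsilon$ of optimal can be found in $nd\cdot 2^{O(\frac{\tau k^2}{\varepsilon}\log^2\frac k\varepsilon)}$ time. We give a short, self-contained proof of their main theorem, with the same bounds. The algorithm forms a random linear combination of sampled points, projects it out, and recurses. The analysis resembles the convergence proof of the perceptron. It uses only the inequalities of Markov and Minkowski and the expansion of one square.

**Keywords** Subspace approximation · Random sampling · Perceptron

## 1 Introduction

A basic way to summarize high-dimensional data is to replace it by a nearby subspace of small dimension. Let $P$ be a set of $n$ points in $\mathbb{R}^d$ and let $\tau\ge1$. The fit of a linear subspace $F$ to $P$ is

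$$\mathcal{RD}_\tau(F,P)=\Big(\sum_{p\in P}d(p,F)^\tau\Big)^{1/\tau},$$

where $d(p,F)$ is the Euclidean distance from $p$ to $F$. We write $\mathrm{OPT}_k(P)$ for the smallest fit of a subspace of dimension at most $k$. For $k\le d$ it is attained by a *$k$-subspace*, that is, one of dimension exactly $k$. The task is to find a $k$-subspace with fit at most $(1+\varepsilon)\mathrm{OPT}_k(P)$.

For $\tau=2$, the singular value decomposition gives an exact solution. For $\tau=\infty$, where the fit is the largest distance, there are approximation schemes that take $O(nd)$ time for fixed $k$ and $\varepsilon$ [12, 16]. For the other values of $\tau$, the exact problem is NP-hard when $k$ is part of the input [4, 6]. The first linear-time approximation scheme for these values is due to Shyamalkumar and Varadarajan [17], and their theorem is the subject of this article.

### 1.1 Results and Techniques

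We give a new proof of the following statement, which is Theorem 1.1 of [17]. Inside asymptotic bounds, logarithms are taken to be at least 1.

**Theorem 1.1** *Let $P$ be a set of $n$ points in $\mathbb{R}^d$, and let $1\le k<d$, $0<\varepsilon<1$ and $\tau\in[1,\infty)$. In $O(\frac{ndk^2}{\varepsilon}\log\frac k\varepsilon)$ time, a randomized algorithm can output a $k$-subspace $F$ such that*

$$\Pr\big[\mathcal{RD}_\tau(F,P)\le(1+\varepsilon)\mathrm{OPT}_k(P)\big]\ \ge\ 2^{-O(\frac{\tau k^2}{\varepsilon}\log^2\frac k\varepsilon)}.$$

As in [17], repetition raises the success probability to a constant; see the Appendix.

**Corollary 1.2** *A $k$-subspace with this fit can be found with probability at least $1/2$ in $nd\cdot2^{O(\frac{\tau k^2}{\varepsilon}\log^2\frac k\varepsilon)}$ time.*

To outline the proof, take $k=1$ and let $e$ be a unit vector on the optimal line. We sample points, normalize them, and add them up with random coefficients from a fixed grid. Write a partial sum as $Te+s$, and think of $T$ as signal and of $s$ as noise. We maintain the invariant $\|s\|\le4\alpha\sqrt T$, where $\alpha$ is the normalized optimal fit.

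Suppose the partial sum does not yet span a nearly optimal line. A single inequality then shows that $T=O(1/\varepsilon^2)$, and that the next sample has a fair chance of being a "witness" to the poor fit. Adding a suitable multiple of a witness multiplies $T$ by $1+\Omega(\varepsilon)$ and preserves the invariant. So $O(\frac1\varepsilon\log\frac1\varepsilon)$ lucky steps suffice. For larger $k$, we use accuracy $\varepsilon/k$ and read the same calculation modulo a fixed hyperplane of the optimal subspace.

### 1.2 Discussion of Related Work

The closest work is [17] itself, which contains the simplest earlier proof of Theorem 1.1 that we know. We keep four of its ingredients:

- sampling by $\tau$th powers of norms, which for $\tau=2$ goes back to [11];
- starting from one sample, by Markov's inequality;
- bounding the probability of a witness by Minkowski's inequality, where the use of witnesses goes back to [2, 12];
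- projecting out one direction and recursing.

What we replace is the geometric core of that proof. There, the optimal subspace is rotated anew through each candidate line. An angle-drop argument finds a better line in the plane of the candidate and a witness (Step 2 in the proof of Lemma 4.1 of [17]). The algorithm cannot hit that line exactly, so a perturbation analysis shows that all nearby lines are also better (Step 3, with Lemma 2.2 of [17]). Finally, the algorithm guesses which of its candidates to keep.

None of these steps is needed here. We fix one hyperplane for the whole sequence of candidates, so the error changes linearly and no angles arise. We also observe that a witness makes progress for every relative step size in an interval $[\delta,2\delta]$. Some grid coefficient therefore works exactly, and there is nothing to perturb. The coefficient zero takes care of stopping.

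The comparison of linearly growing signal with square-root noise is modeled on Novikoff's analysis of the perceptron [15]. Bădoiu and Clarkson [1] used prescribed step sizes for enclosing balls, and Panigrahy [16] guessed updates from a mesh for $\tau=\infty$. Ding and Xu [8] combined signed averages of a sample with recursive projection, for fitting with outliers. Bhaskara et al. [3] guessed coefficients for constrained versions of the problem.

Later work has mostly pursued other goals. The dimension reduction of Deshpande and Varadarajan [7] and its extension to outliers [5] both use the angle-drop argument. Kerber and Raghvendra [13] give a short existential version of it for fitting a single point. The algorithms of [4, 9, 10] separate the exponential term from $nd$, using dimension reduction or core-sets followed by a search in $\exp(\mathrm{poly}(k/\varepsilon))$ time. For recent bounds on core-sets, see [14, 18]. Our proof invokes no result from any of these papers.

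**Organization of the Paper** Section 2 records three elementary facts. Section 3 states the algorithm and proves Theorem 1.1.

## 2 Preliminaries

The first fact is an algebraic counterpart of Lemma 2.1 of [17], which comes from [12]. That lemma constructs one improving point on a segment, whereas this one allows a range of steps.

**Lemma 2.1** *Let $w,\xi\in\mathbb{R}^d$ and $\eta\ge0$. If $\|w-\xi\|^2\ge(1+\eta)\|w\|^2$, then $\|\xi+\eta w\|^2\le(1+\eta)\|\xi\|^2$.*

*Proof* The hypothesis says that $2\,w\cdot\xi+\eta\|w\|^2\le\|\xi\|^2$. Multiply by $\eta$ and add $\|\xi\|^2$. □

From now on $P$ may be a multiset. Let $\pi_x$ be the orthogonal projection onto $x^\perp$, which is the identity if $x=0$. For any subspace $G$, the space $G+\mathbb{R}x$ is the orthogonal sum of $\pi_x(G)$ and $\mathbb{R}x$. Hence

$$\mathcal{RD}_\tau(G+\mathbb{R}x,\,P)=\mathcal{RD}_\tau\big(\pi_x(G),\pi_x(P)\big).\tag{1}$$

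**Definition 1** Suppose $P$ contains a nonzero point. A *sample* from $P$ is the random unit vector $q=p/\|p\|$, where $p\in P$ is chosen with probability proportional to $\|p\|^\tau$.

If $P$ is scaled so that $\sum_{p\in P}\|p\|^\tau=1$, then every subspace $F$ satisfies

$$\mathcal{RD}_\tau(F,P)=\big(\mathbb{E}\,d(q,F)^\tau\big)^{1/\tau}.\tag{2}$$

## 3 Computing a Nearly Optimal Subspace

### 3.1 The Algorithm

The following parameters stay fixed throughout the recursion:

$$\delta=\frac1{\lceil 18k/\varepsilon\rceil},\qquad N=\delta^{-3},\qquad m=\Big\lceil\frac2\delta\log_2\frac1\delta\Big\rceil .$$

Thus $N$ is an integer and $2N+1\le\delta^{-4}$. Since $(1+\delta)^{1/\delta}\ge2$, we also have $(1+\delta)^m\ge\delta^{-2}$.

For $0\le r\le k$, the procedure $\texttt{Fit}(P,r)$ is as follows.

1. If $r=0$ or all points of $P$ are zero, return $\{0\}$.
2. Draw samples $q_0,\dots,q_m$ from $P$ and uniformly random integers $c_1,\dots,c_m\in\{-N,\dots,N\}$, all independently. Set
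$$x=q_0+\delta(c_1q_1+\dots+c_mq_m).$$
3. Return $\mathbb{R}x+\texttt{Fit}(\pi_x(P),r-1)$.

By induction, the result has dimension at most $r$ and lies in the span of $P$. The algorithm for Theorem 1.1 calls $\texttt{Fit}(P,k)$ and, if necessary, enlarges the result to dimension $k$. Enlarging cannot worsen the fit.

### 3.2 Running Time

We charge unit cost for real arithmetic, including powers, and for drawing a random number. Each level of the recursion takes $O(nd)$ time to tabulate the sampling probabilities and project the points. It takes $O(m(d+\log n))$ time to form $x$. The final enlargement takes $O(dk^2)$ time, by Gram–Schmidt on the vectors $x$ followed by the first $k$ coordinate vectors. The total is

$$O\Big(ndk+(d+\log n)\frac{k^2}{\varepsilon}\log\frac k\varepsilon\Big),$$

which is within the bound of Theorem 1.1.

### 3.3 Performance

Let $\Delta=\frac12\,\delta^{(\tau+4)m}$. We show that, with probability at least $\Delta$, little is lost by committing one dimension to $x$.

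**Lemma 3.1** *Let $1\le r\le k$, and suppose $P$ contains a nonzero point. With probability at least $\Delta$, the vector $x$ of step 2 satisfies*

$$\mathrm{OPT}_{r-1}(\pi_x(P))\le(1+9\delta)\,\mathrm{OPT}_r(P).$$

*Proof* Scale $P$ so that (2) holds. Let $F^*$ be an optimal $r$-subspace and let $\alpha=\mathrm{OPT}_r(P)$. Write the projection of $q_0$ onto $F^*$ as $\lambda e$, where $0\le\lambda\le1$ and $e\in F^*$ is a unit vector. Let $H$ be the orthogonal complement of $e$ in $F^*$, and write $u\equiv v$ when $u-v\in H$. Once $q_0$ is drawn, $e$ and $H$ are fixed.

Call a vector $y$ *good* if $\mathcal{RD}_\tau(H+\mathbb{R}y,P)\le(1+9\delta)\alpha$. Since $\dim H=r-1$, it suffices by (1) to show that $x$ is good with probability at least $\Delta$. For $T\ge1$, say that $y$ *admits weight $T$* if there is a vector $\xi\in\mathbb{R}^d$ such that

$$y\equiv T(e+\xi)\qquad\text{and}\qquad T\|\xi\|^2\le16\alpha^2.\tag{3}$$

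**Claim 1** With probability at least $1/2$, the vector $q_0$ admits weight 1.

**Claim 2** Fix $q_0$, and suppose $y$ admits weight $T$ but is not good. Then $T<\delta^{-2}$. Moreover, let $q$ be a sample and $c$ an independent uniform element of $\{-N,\dots,N\}$. With probability at least $\delta^{\tau+4}$, the vector $y+\delta cq$ admits a weight of at least $(1+\delta)T$.

We first deduce the lemma. Fix a $q_0$ that admits weight 1, and let $x_j=q_0+\delta(c_1q_1+\dots+c_jq_j)$. Let $E_j$ be the event that $x_j$ is good or admits a weight of at least $(1+\delta)^j$. Then $E_0$ holds.

Condition on any outcome of the draws defining $x_{j-1}$ for which $E_{j-1}$ holds. If $x_{j-1}$ is good, then $E_j$ holds whenever $c_j=0$. Otherwise Claim 2 applies. In both cases $E_j$ has conditional probability at least $\delta^{\tau+4}$. Together with Claim 1, this shows that $E_m$ occurs with probability at least $\Delta$. Since $(1+\delta)^m\ge\delta^{-2}$, the first part of Claim 2 shows that $E_m$ forces $x=x_m$ to be good.

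*Proof of Claim 1* By (2) and Markov's inequality, $d(q_0,F^*)\le2\alpha$ with probability at least $1/2$. The triangle inequality gives $1-\lambda\le\|q_0-\lambda e\|=d(q_0,F^*)$. In that event, therefore,

$$\|q_0-e\|\le\|q_0-\lambda e\|+(1-\lambda)\le4\alpha,$$

and we take $\xi=q_0-e$. □

*Proof of Claim 2* Let $\xi$ be as in (3). Write $q\equiv te+z$, where $t=q\cdot e$ and $z$ is orthogonal to $F^*$. Then $|t|\le1$, and $(\mathbb{E}\|z\|^\tau)^{1/\tau}=\alpha$ by (2). Call $q$ a *witness* if

$$|t|\ge\delta\qquad\text{and}\qquad\|z-t\xi\|\ge(1+\delta)\|z\|.$$

Let $W$ be the indicator of this event and $\rho$ its probability. We have

$$d(q,H+\mathbb{R}y)\ \le\ \|z-t\xi\|\ \le\ (1+\delta)\|z\|+(\delta+W)\|\xi\|.$$

The first inequality holds because $q-(t/T)y\equiv z-t\xi$. The second is immediate if $\|z-t\xi\|<(1+\delta)\|z\|$. Otherwise $|t|\le\delta+W$, and it follows from the triangle inequality.

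Since $y$ is not good, Minkowski's inequality with (2) and (3) gives

$$(1+9\delta)\alpha\ <\ (1+\delta)\alpha+\big(\delta+\rho^{1/\tau}\big)\frac{4\alpha}{\sqrt T}.$$

Hence $\alpha>0$ and $\rho^{1/\tau}>2\delta\sqrt T-\delta\ge\delta\sqrt T$. As $\rho\le1\le T$, we obtain both

$$T<\delta^{-2}\qquad\text{and}\qquad\rho>\delta^\tau.$$

Now suppose that $q$ is a witness and that $c=\operatorname{sign}(t)\,\lceil T/|t|\rceil$. This integer lies in $\{-N,\dots,N\}$, because $T/|t|<\delta^{-3}$. So the supposition holds with probability $\rho/(2N+1)\ge\delta^{\tau+4}$.

Put $w=z/t$ and $\eta=\delta ct/T$. From $T\le ct\le T+1\le2T$ we get $\delta\le\eta\le2\delta$. Since $\delta cq\equiv\eta T(e+w)$,

$$y+\delta cq\equiv T'(e+\xi'),\qquad\text{where}\quad T'=(1+\eta)T,\quad \xi'=\frac{\xi+\eta w}{1+\eta}.$$

Because $q$ is a witness, $\|w-\xi\|^2\ge(1+\delta)^2\|w\|^2\ge(1+\eta)\|w\|^2$. Lemma 2.1 now gives $T'\|\xi'\|^2\le T\|\xi\|^2\le16\alpha^2$. So $y+\delta cq$ admits the weight $T'\ge(1+\delta)T$. This proves the claim, and with it the lemma. □

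**Lemma 3.2** *For every $P$ and $0\le r\le k$, the subspace returned by $\texttt{Fit}(P,r)$ has fit at most $(1+9\delta)^r\,\mathrm{OPT}_r(P)$ with probability at least $\Delta^r$.*

*Proof* We use induction on $r$. If the procedure stops in step 1, its answer is optimal. Otherwise, with probability at least $\Delta$, the vector $x$ satisfies the conclusion of Lemma 3.1. Fix such an $x$, and let $G\subseteq x^\perp$ be the result of the recursive call. By (1) and the induction hypothesis, with probability at least $\Delta^{r-1}$,

$$\mathcal{RD}_\tau(G+\mathbb{R}x,P)=\mathcal{RD}_\tau(G,\pi_x(P))\le(1+9\delta)^{r-1}\mathrm{OPT}_{r-1}(\pi_x(P))\le(1+9\delta)^r\,\mathrm{OPT}_r(P).\qquad\square$$

*Proof of Theorem 1.1* Apply Lemma 3.2 with $r=k$. The approximation factor is $(1+9\delta)^k\le\exp(\varepsilon/2)\le1+\varepsilon$. The success probability is at least

$$\Delta^k=2^{-k}\,\delta^{(\tau+4)mk}=2^{-O(\frac{\tau k^2}{\varepsilon}\log^2\frac k\varepsilon)},$$

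where the implied constant is absolute. The running time was bounded in Sect. 3.2. □

## 4 Conclusion

We have proved the theorem of Shyamalkumar and Varadarajan with an algorithm that forms just $k$ random linear combinations of sampled points. The output of $\texttt{Fit}(P,k)$ lies in the span of the at most $k(m+1)$ input points whose projections were sampled. So the proof also recovers the core-set bound of [17, Theorem 3.1]: the span of some $O(\frac{k^2}{\varepsilon}\log\frac k\varepsilon)$ points of $P$ contains a nearly optimal subspace. The factor $k^2$ arises because each of $k$ directions is found to accuracy $\varepsilon/k$. It would be interesting to know whether an equally simple algorithm can achieve an exponent nearly linear in $k$.

## Appendix: Proof of Corollary 1.2

Run the algorithm $R=\lceil\Delta^{-k}\rceil$ times independently. Evaluate the fit of each answer in $O(ndk)$ time, using its orthonormal basis, and keep the best. All runs fail with probability at most $(1-\Delta^k)^R\le\exp(-1)<1/2$. The total time is $R\cdot O(\frac{ndk^2}{\varepsilon}\log\frac k\varepsilon)=nd\cdot2^{O(\frac{\tau k^2}{\varepsilon}\log^2\frac k\varepsilon)}$. □
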